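# Detecting Localized Categorical Attributes: The Size-Dependent Boundary on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much more common must a keyword be inside a research group before a co-authorship graph reveals it? How does the answer depend on the size of the group and the rarity of the keyword? Chen, Yang, Zong, Singh and Kovačević model such questions by a binary attribute with probability $\mu$ on an unknown set $C$ of cut cost at most $\rho$, and probability $\epsilon$ elsewhere. Their sufficient condition for detection on $N$ nodes is $|C|(\mu-\epsilon)^2\gtrsim\max(\rho,\log N)\log N$. We give necessary and sufficient conditions for every weighted graph and each size of $C$, with $\mu$ and $\epsilon$ unknown. Both are expressed by one combinatorial quantity, which measures how cheaply the graph can be cut into small cells. They agree up to constant factors in the signal and in $\rho$ when $|C|\le N^{0.99}$, $\mu/\epsilon$ is bounded and $\mu$ is bounded away from one. Our test takes $O(N^2)$ operations once it has been built for the graph. Building it in polynomial time costs a factor $O(\log\log N)$ in $\rho$ for fixed $\mu$ and $\epsilon$.

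## I. Introduction

Many data sets attach a yes-or-no attribute to each node of a graph: an author uses a keyword, or a sensor exceeds a pollution limit. The attribute is *localized* if it is unusually frequent on a node set that is cheap to separate from the rest.

Chen et al. [1] test for localization under Bernoulli noise. The best of their three guarantees applies to a set $C$ with $|C|\le N/2$ and cut cost at most $\rho$ when
$$|C|(\mu-\epsilon)^2\ \gtrsim\ \max(\rho,\log N)\log N. \tag{1}$$
Since rescaling the weights rescales $\rho$, we read (1) for connected graphs with edge weights at least one.

Condition (1) can be far from necessary, for three reasons. Its right side is the same for all graphs. That side also ignores the size of $C$, although a large set has little freedom of shape under a fixed cut budget. Finally, the left side ignores that a rare attribute has small variance.

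We account for all three effects. One way to hide a localized attribute is to cut the graph into small cells and activate a random selection of them. We show that, on every graph, there is essentially no better way. On the square grid, for example, the resulting boundary is
$$|C|\,\frac{(\mu-\epsilon)^2}{\mu}\ \asymp\ \frac{\rho^2}{|C|}\log\Big(1+\frac{\sqrt N}{\rho}\Big) \tag{2}$$
in the range given in Section V. For $\rho\asymp\sqrt{|C|}$ the right side is logarithmic, whereas (1) asks for at least $\sqrt{|C|}\log N$.

**Contributions.** This paper provides:

- a *graph neighborhood statistic* and a *graph pair statistic*, neither of which uses $\mu$ or $\epsilon$ (Theorems 1 and 2);
- the main result, *necessary and sufficient conditions* for detection on every weighted graph at each size (Theorem 3);
- a *polynomial-time construction* with a small loss in the cut budget (Theorem 4); and
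- *explicit rates* for grids and connected graphs, including a parameter-free guarantee that implies (1) (Corollaries 2 and 3).

**Paper outline.** Section II states the problem and Section III discusses earlier work. Section IV presents the statistics and the theorems, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

Let $G=(\mathcal V,\mathcal E,\mathrm A)$ be an undirected graph with $N$ nodes and arbitrary nonnegative weights. The cut cost $\operatorname{cut}(C)=\sum_{u\in C,v\notin C}\mathrm A_{uv}$ is the total variation $\mathrm{TV}_1(\mathbf 1_C)$ of [1]. For real $1\le k\le N/4$ and $\rho>0$, let
$$\mathcal C(k,\rho)=\{C\subseteq\mathcal V:\ k\le|C|\le2k,\ \operatorname{cut}(C)\le\rho\},$$
which we assume is nonempty. Sets with more than $N/2$ nodes are handled by exchanging zeros and ones in the data. Throughout, $K$ and $c$ denote positive absolute constants that may change from line to line.

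**Bernoulli noise model.** For $0\le\epsilon<\mu\le1$, we observe $\mathbf y\in\{0,1\}^N$ with independent entries and test
$$
\begin{aligned}
H_0&:\ \mathbf y\sim\text{Bernoulli}(\epsilon_0\mathbf 1)\ \text{ for some }\epsilon_0\in[0,1],\\
H_1&:\ \mathbf y\sim\text{Bernoulli}(\mu\mathbf 1_C+\epsilon\mathbf 1_{\overline C})\ \text{ for some }C\in\mathcal C(k,\rho).
\end{aligned}
$$
As in [1], the test is not told the background rate. The *risk* of a possibly randomized test is its largest type-1 error plus its largest type-2 error. Put
$$\Delta=\mu-\epsilon,\qquad h=\frac{\Delta^2}{\mu},\qquad \vartheta=\frac{\Delta^2}{\epsilon(1-\mu)}.$$
We call $h$ the *contrast*. It satisfies $\Delta^2\le h\le\Delta$. If $\mu\le\min(2\epsilon,2/3)$, then $h\le\vartheta\le6h$, however small $\epsilon$ is.

**Critical contrast.** Let $0<t\le1$, and let $S_1,S_2,\dots$ be disjoint nonempty node sets, called *cells*. They form a *$t$-packing* for $(k,\rho)$ if
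$$|S_i|\le2k,\qquad \operatorname{cut}(S_i)\le\frac\rho k|S_i|,\qquad \sum_i|S_i|e^{-t|S_i|}\ge tk^2. \tag{3}$$
They form a *$t$-tiling* for $(k,\rho)$ if $tk^2\ge100N$ and
$$|S_i|\le\frac1t,\qquad \sum_i\operatorname{cut}(S_i)\le\frac\rho kN,\qquad n_0+t\sum_i|S_i|(|S_i|-1)\le\frac{N^2}{tk^2}, \tag{4}$$
where $n_0$ is the number of nodes in no cell.

The *critical contrast* $t_*(k,\rho)$ is the supremum of $1/(2k)$ and of all $t$ for which a $t$-packing or a $t$-tiling exists. It is nondecreasing in $\rho$. The sum in (3) is an effective number of nodes among which the attribute can hide. A tiling lets the attribute imitate a higher background rate.

## III. Related Work

The closest work concerns the cut-constrained problem in Gaussian noise. Sharpnack, Krishnamurthy and Singh [2], [3] obtain a version of (1) in which $\rho$ is replaced by the effective resistance of the cut. Their lower bounds match up to logarithmic factors on edge-transitive and certain random geometric graphs. These results take the worst case over $|C|$, so they do not determine the boundary at a given size. The graph Fourier scan statistic [4] allows an unknown background and has a guarantee in terms of the Laplacian spectrum.

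Optimal or nearly optimal rates are known for clusters of prescribed shape in Euclidean networks [5], connected clusters in lattices [6], and two-sample testing on geometric graphs [7]. Symmetric combinatorial classes are treated in [8], [9]. We know of no earlier matching bounds that hold at each size on arbitrary graphs.

Our lower bound uses the standard second moment method [8], [10], and disjoint clusters were used for this purpose in [4]. The new step is the converse: if there is no packing and no tiling, a simple test succeeds.

The proof borrows several tools. Reading a test off the optimality conditions of a convex program follows [10], [11]. Sample splitting [12] and counting pairs of activated nodes [13] are classical. Our random partitions adapt min-wise sampling [14], [15] and the partition of Calinescu, Karloff and Rabani [16]. The relaxation uses spreading constraints as in [17], and the depth-first ordering is used as in [18].

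## IV. Methodology

Both statistics are built from the pairwise marginals of a hardest distribution on $\mathcal C(k,\rho)$. Let $\mathcal P$ be the convex hull of the matrices $\mathbf 1_C\mathbf 1_C^T$ with $C\in\mathcal C(k,\rho)$. For a symmetric matrix $P=(p_{uv})$, write
$$p_v=p_{vv},\qquad d_{uv}=p_u+p_v-2p_{uv}.$$
Let $\mathcal P^+$ consist of the symmetric matrices for which $d$ satisfies the triangle inequality and
$$0\le p_{uv}\le p_v\le1,\quad k\le\sum_vp_v\le2k,\quad \sum_up_{uv}\le2kp_v,\quad \sum_{\{u,v\}}\mathrm A_{uv}d_{uv}\le\rho.$$
Then $\mathcal P\subseteq\mathcal P^+$. Below, $\mathcal M$ is either set, $q=2k/N\le1/2$, $H=I-\mathbf 1\mathbf 1^T/N$, and $t\in[1/N,1]$ is a design parameter.

Split the nodes into $\mathcal V_1$ and $\mathcal V_2$ by independent fair coins. Let $y'_v=2y_v$ on $\mathcal V_1$ and $y'_v=0$ on $\mathcal V_2$. With $\bar y'=\mathbf 1^T\mathbf y'/N$, both statistics use the scale
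$$\widehat\Delta=\sqrt{32t\max(2\bar y',32t)}.$$

### A. Graph Neighborhood Statistic

For $p_v>0$, define a weighted neighborhood $\mathbf w_v\in[0,1]^N$ and its strength by
$$w_{vu}=(p_{uv}/p_v-q)_+,\qquad s_v=t\|\mathbf w_v\|^2.$$
Set $\mathbf w_v=0$ and $s_v=0$ if $p_v=0$. Choose $P\in\mathcal M$ to minimize
$$\Phi_1=\sum_vp_v^2e^{s_v}.$$
The first half of the data gives each node a score, and the second half checks the scores:
$$F_v=p_ve^{s_v}\Big(2-\frac{s_v}2+\frac{t\,(\mathbf w_v^TH\mathbf y')_+}{\widehat\Delta}\Big)_+,\qquad \widehat g_1=\sum_{v\in\mathcal V_2}(F_v-\bar F)y_v.$$
Here $\bar F$ is the average score on $\mathcal V_2$. With $\gamma=\min(\sqrt t,\sqrt N/(32k))$, we reject $H_0$ if
$$\|\mathbf F\|>\gamma\Phi_1\quad\text{or}\quad\widehat g_1>\widehat\Delta\Phi_1/16. \tag{5}$$
Put $\Lambda_1=\Phi_1/(1/t+k^2/N)$. In the next four statements, $K_0\ge32$ is a fixed absolute constant.

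**Lemma 1.** The type-1 error of (5) is at most $K_0/\Lambda_1+e^{-tN}$.

**Theorem 1.** The type-2 error of (5) is at most $K_0t/h$. Its risk is therefore at most $K_0/\Lambda_1+e^{-tN}+K_0t/h$.

Appendix A proves both. The point is that minimality of $P$ forces every admissible set to receive a large total score.

### B. Graph Pair Statistic

For large sets and weak contrast, no single neighborhood is informative, so we add up the evidence from pairs. Let $\mathbf a=H(p_v)_{v\in\mathcal V}$. Let $B$ have zero diagonal and entries
$$B_{uv}=\big(p_{uv}-q(p_u+p_v)+q^2/4\big)_+\qquad(u\ne v).$$
This time choose $P\in\mathcal M$ to minimize $\Phi_2=\|\mathbf a\|^2+t\|B\|_F^2$. Put $\Lambda_2=\sqrt{t\Phi_2}$, and reject $H_0$ if
$$\widehat g_2=\max\Big\{\frac{4\,\mathbf a^T\mathbf y}{\widehat\Delta},\ \frac{\sqrt t\,\|BH\mathbf y\|}{\widehat\Delta},\ \frac{4t\,\mathbf y^THBH\mathbf y}{\widehat\Delta^2}\Big\}>\Phi_2. \tag{6}$$

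**Lemma 2.** The type-1 error of (6) is at most $K_0/\Lambda_2+e^{-tN}$.

**Theorem 2.** If $\Lambda_2\ge1$, the type-2 error of (6) is at most $K_0t/h$. Its risk is therefore at most $K_0/\Lambda_2+e^{-tN}+K_0t/h$.

Appendix B proves both.

### C. Detection Boundary

Fix $\delta\in(0,1/2)$. The *combined test* finds the smallest power of two $t\in[1/N,1]$ for which the bound in Lemma 1 or Lemma 2 is at most $\delta/2$, and uses the corresponding statistic. If there is no such $t$, it accepts. The test depends only on $G,k,\rho$ and $\delta$.

**Theorem 3 (Main result).** Let $G$ be any weighted graph, and let $r=\log N/\log(N/k)$.

(a) Every test has risk at least $1/2$ if
$$\frac{(\mu-\epsilon)^2}{\epsilon(1-\mu)}<10^{-4}\,t_*(k,\rho/15).$$

(b) The combined test with $\mathcal M=\mathcal P$ has risk at most $\delta$ if
$$\frac{(\mu-\epsilon)^2}{\mu}\ge K\delta^{-5}\,t_*(k,Kr\rho).$$

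For $k\le N^{0.99}$ we have $r\le100$, which gives the next statement. Any fixed exponent below one would do.

**Corollary 1.** Consider any sequence of graphs and parameters with $k\le N^{0.99}$ and $\mu\le\min(2\epsilon,2/3)$. The risk can be made to tend to zero if $h/t_*(k,K\rho)\to\infty$. It cannot if $h/t_*(k,\rho/15)\to0$.

Appendices C and D prove Theorem 3. For (b), we round a matrix with small $\Phi_1$ into a packing and a matrix with small $\Phi_2$ into a tiling. Above the critical contrast neither exists, so one of the statistics has small type-1 error.

**Practical algorithms.** Once $P$ is known, either statistic takes $O(N^2)$ operations for each attribute. However, $\mathcal P$ may have exponentially many vertices. The relaxation avoids this cost.

**Theorem 4.** For rational input, a version of the combined test with $\mathcal M=\mathcal P^+$ can be built in polynomial time. Its risk is at most $\delta$ if $h\ge K\delta^{-5}\tau$ for some $\tau$ satisfying
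$$\tau\ge t_*\Big(k',\,K\rho\log\frac{\log N}{\tau}\Big)\quad\text{for each }k'\in\{k,2k\}\text{ with }k'\le N/4.$$

For fixed $\mu,\epsilon,\delta$ we can take $\tau$ constant. The factor on $\rho$ is then $O(\log\log N)$ at every size. The proof is in Appendix D.

### D. Discussion

- *Comparison with other tests.* Suppose any test has risk below $1/2$ on $\mathcal C(k,15Kr\rho)$ at some value $\vartheta_0$ of $\vartheta$. By Theorem 3, the combined test has risk at most $\delta$ on $\mathcal C(k,\rho)$ whenever $h\ge10^4K\delta^{-5}\vartheta_0$. This applies to scan, wavelet and spectral tests alike.
- *Rare attributes.* The sufficient condition involves $\Delta^2/\mu$ where (1) has $\Delta^2$. The gain is polynomial in $N$ when $\mu$ is polynomially small.
- *What remains open.* The two bounds separate when $\mu/\epsilon\to\infty$ or $\mu\to1$. The factor $r$ grows to order $\log N$ for sets of linear size. We do not know whether a constant factor on $\rho$ is attainable in polynomial time. The constants and the dependence on $\delta$ are not optimized.

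## V. Examples

### A. Graphs with Known Isoperimetry

For $1\le m\le k$, let $\phi(m)=m^{-1}\log(1+\sqrt{Nm}/k)$.

**Corollary 2.** If every nonempty set $S$ with $|S|\le m$ has $\operatorname{cut}(S)>2\rho|S|/k$, then $t_*(k,\rho)\le K\phi(m)$. If $\mathcal V$ has a partition into sets $S$ with $|S|\le m$ and $\operatorname{cut}(S)\le\rho|S|/k$, then $t_*(k,\rho)\ge c\min(1,\phi(m))$.

Consider the $D$-dimensional cubic grid, and let constants depend on $D$. Sets with $|S|\le N/2$ have $\operatorname{cut}(S)\ge c|S|^{1-1/D}$ [19], and boxes with comparable sides attain this order. Suppose $k\le N^{0.99}$ and $Kk^{1-1/D}\le\rho\le k/K$. Then both critical contrasts in Theorem 3 have order
$$\min\big\{1,\ \phi\big((k/\rho)^D\big)\big\},$$
so the factors on $\rho$ affect only constants. For $D=2$ this is (2), as long as the minimum is below one.

### B. Connected Graphs

**Corollary 3.** Let $G$ be connected with edge weights at least one.

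(a) If $k\ge2^{12}\rho$, the test of Theorem 4 has risk at most $\delta$ when
$$kh\ge K_\delta\,\rho\log\Big(1+\sqrt{\frac N{k\rho}}\Big),$$
where $K_\delta$ depends only on $\delta$.

(b) One polynomial-time test, depending only on $G$, has both errors $O(1/N)$ for all $\mu,\epsilon$ and nonempty $C$ with $|C|\le N/2$ and $|C|h\ge K\operatorname{cut}(C)\log N$.

The path ($D=1$ above) shows that the rate in (a) cannot be improved. Part (b) recovers (1), with its error probability, without knowledge of the size or the cut cost. Appendix E proves both corollaries.

## VI. Conclusions

The detectability of a localized attribute of a given size is governed by how cheaply the graph can be cut into small cells. Such cells give a lower bound against every test, and in their absence one of two preconstructed statistics succeeds. This replaces the sufficient condition of [1] by a two-sided condition that adapts to the graph, the size and the background rate.

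## Appendix

### A. Proof of Lemma 1 and Theorem 1

The variables $y'_v$ are independent, with mean $\mathbb Ey_v$ and variance at most $2\mathbb Ey_v$. We write $\mathbf x=H\mathbf 1_C$. Theorems 1 and 2 are trivial for $h<32t$, so we assume $h\ge32t$ when proving them.

**Lemma 3.** Under $H_0$, $\widehat\Delta\ge\Delta_0:=\sqrt{32t\max(\epsilon_0,32t)}$ with probability at least $1-e^{-tN}$. Under $H_1$, $\widehat\Delta\le\Delta$ with probability at least $1-64t/h$.

*Proof.* The first event can fail only if $\epsilon_0>32t$ and the $\text{Binomial}(N,\epsilon_0/2)$ variable $N\bar y'/2$ is below half its mean. By Chernoff's bound this has probability at most $e^{-N\epsilon_0/16}\le e^{-tN}$. Since $32t\le h\le\Delta$, the second event fails only if $64t\bar y'>\Delta^2$. Apply Markov's inequality with $\mathbb E\bar y'\le\mu$. ∎

If $X$ is a sum of independent centered variables bounded by $1/4$ in absolute value, then $e^z\le1+z+z^2$ for $|z|\le1$ gives
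$$\mathbb Ee^{\pm4X}\le e^{16\operatorname{Var}X}. \tag{7}$$

*Under $H_0$.* Let $Z_v=t\mathbf w_v^TH\mathbf y'/\Delta_0$. It has mean zero and variance at most $s_v/16$, and its centered summands are bounded by $1/16$. Hence $\mathbb Ee^{4(Z_v)_+}\le2e^{s_v}$. On the event $\Omega=\{\widehat\Delta\ge\Delta_0\}$, the inequality $z_+^2\le e^{4z}$ gives $F_v^2\le p_v^2e^8e^{4(Z_v)_+}$. Thus
$$\mathbb E\big[\|\mathbf F\|^2\mathbf 1_\Omega\big]\le2e^8\Phi_1.$$
Given the split and $\mathbf y'$, the statistic $\widehat g_1$ has mean zero and variance at most $\epsilon_0\|\mathbf F\|^2$. On $\Omega$, the two events in (5) therefore have probabilities at most $K/(\gamma^2\Phi_1)$ and $K/(t\Phi_1)$. This proves Lemma 1.

*Optimality condition.* The derivative of $\Phi_1$ at $P$ in the direction $\mathbf 1_C\mathbf 1_C^T-P$ is nonnegative. Terms with $p_v=0$ are of second order along this direction. Since $\Phi_1$ is homogeneous of degree two, its derivative in the direction $P$ is $2\Phi_1$. Differentiating the remaining terms gives
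$$\sum_{v\in C}p_ve^{s_v}\big(1-s_v+t\,\mathbf w_v^T(\mathbf 1_C-q\mathbf 1)\big)\ge\Phi_1.$$
For $v\in C$, put $c_v=p_ve^{s_v}(1-s_v+t\mathbf w_v^T\mathbf x)_+$. Because $\mathbf w_v\ge0$ and $|C|/N\le q$,
$$\Sigma:=\sum_{v\in C}c_v\ge\Phi_1. \tag{8}$$

*Under $H_1$.* The variable $X_v=t\mathbf w_v^TH\mathbf y'/\Delta$ has mean $t\mathbf w_v^T\mathbf x$ and variance at most $2s_vt/h$. Call $v$ *bad* if $X_v<\mathbb EX_v-1-s_v/2$. Since $(1+s_v/2)^2\ge2s_v$, this has probability at most $t/h$. If $\widehat\Delta\le\Delta$ and $v\in C$ is not bad, then $F_v\ge c_v$. By Lemma 3, we may discard the event $\widehat\Delta>\Delta$.

Suppose first that $\sum c_v^2>2t\Phi_1^2$. With probability at least $1-2t/h$, bad nodes carry at most half of this sum. Then $\|\mathbf F\|>\gamma\Phi_1$ and the test rejects.

Otherwise, $\sum_{v\in C\cap\mathcal V_2}c_v$ has mean $\Sigma/2$ and variance at most $t\Sigma^2/2$. By Chebyshev's and Markov's inequalities, the following all hold except with probability $32t+8t/h+4/N\le Kt/h$:

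- this sum is at least $3\Sigma/8$;
- bad nodes contribute at most $\Sigma/8$ to $\Sigma$;
- $|\mathcal V_2|\ge N/4$.

Then $\sum_{v\in C\cap\mathcal V_2}F_v\ge\Phi_1/4$. If the first condition in (5) fails, we also have
$$|C\cap\mathcal V_2|\,\bar F\le4k\gamma\Phi_1/\sqrt N\le\Phi_1/8.$$
Given the split and $\mathbf y'$, the statistic $\widehat g_1$ then has mean at least $\Delta\Phi_1/8$ and variance at most $\mu t\Phi_1^2$. It exceeds $\Delta\Phi_1/16$ except with probability $256t/h$. This proves Theorem 1. ∎

### B. Proof of Lemma 2 and Theorem 2

We may assume $t\Phi_2\ge1$. Let $\boldsymbol\xi=\mathbf y-\mathbb E\mathbf y$, and let $\nu$ bound the variances of its entries. Then
$$\mathbb E(\mathbf a^T\boldsymbol\xi)^2\le\nu\Phi_2,\qquad t\,\mathbb E\|BH\boldsymbol\xi\|^2\le\nu\Phi_2,\qquad t\,\mathbb E|\boldsymbol\xi^THBH\boldsymbol\xi|\le5\nu\sqrt{t\Phi_2}. \tag{9}$$
The first two bounds are immediate. For the third, the off-diagonal part of the quadratic form has mean zero and variance at most $2\nu^2\|B\|_F^2$. Since $B\ge0$ has zero diagonal, $\sum_v|(HBH)_{vv}|\le3\,\mathbf 1^TB\mathbf 1/N\le3\|B\|_F$, which bounds the diagonal part.

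Under $H_0$, take $\nu=\epsilon_0$. We have $H\mathbf y=H\boldsymbol\xi$, and $\widehat\Delta^2\ge32t\epsilon_0$ on $\Omega$. By (9) and Markov's inequality, rejection on $\Omega$ has probability at most $K/(t\Phi_2)+K/\sqrt{t\Phi_2}$. This proves Lemma 2.

Under $H_1$, take $\nu=\mu$, and note that $H\mathbf y=\Delta\mathbf x+H\boldsymbol\xi$. Write $\iota_u=(\mathbf 1_C)_u$. Since $q/2\le|C|/N\le q$,
$$\iota_u\iota_v-q(\iota_u+\iota_v)+q^2/4\le x_ux_v.$$
The derivative of $\Phi_2$ at $P$ toward $\mathbf 1_C\mathbf 1_C^T$ is nonnegative, and $B\ge0$. Hence
$$\mathbf a^T\mathbf x+t\,\mathbf x^TB\mathbf x\ge\Phi_2. \tag{10}$$
Again discard the event $\widehat\Delta>\Delta$. There are three cases.

1. If $\mathbf a^T\mathbf x\ge\Phi_2/2$, the first term of (6) exceeds $\Phi_2$ except with probability $16/(h\Phi_2)\le16t/h$.
2. If $\sqrt t\|B\mathbf x\|>2\Phi_2$, the second term does so except with probability $1/(h\Phi_2)\le t/h$.
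3. Otherwise, expand
$$t\,\mathbf y^THBH\mathbf y=t\Delta^2\mathbf x^TB\mathbf x+2t\Delta\,\mathbf x^TBH\boldsymbol\xi+t\,\boldsymbol\xi^THBH\boldsymbol\xi.$$
By (10), the first summand exceeds $\Delta^2\Phi_2/2$. The second is centered with variance at most $16t\mu\Delta^2\Phi_2^2$, and the third is controlled by (9). Each of these two exceeds $\Delta^2\Phi_2/8$ in absolute value with probability at most $Kt/h$. Outside these events the test rejects.

This proves Theorem 2. ∎

### C. Proof of Theorem 3(a)

Let $C$ be a random set. Let $\mathbf m,\mathbf m'$ be the mean vectors of $\mathbf y$ for two independent copies $C,C'$. Every test has risk at least
$$1-\tfrac12\sqrt{\chi^2}-\mathbb P\big(C\notin\mathcal C(k,\rho)\big),\qquad 1+\chi^2=\mathbb E\prod_v\Big(1+\frac{(m_v-\epsilon_0)(m'_v-\epsilon_0)}{\epsilon_0(1-\epsilon_0)}\Big). \tag{11}$$

If $\vartheta k\le0.005$, take any fixed $C\in\mathcal C(k,\rho)$ and $\epsilon_0=\epsilon$. Then $1+\chi^2\le e^{0.01}$, which suffices. Otherwise, there is a $t$-packing or a $t$-tiling for $(k,\rho/15)$ with $t>10^4\vartheta$, and hence $tk>50$. Write $n_i=|S_i|$.

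*Packing.* Let $W=\sum n_ie^{-tn_i}\ge tk^2$. Select cells independently with probabilities $\alpha_i=(50k/W)e^{-tn_i}\le1$. Their union has mean size $50k$ and variance at most $100k^2$, so it has fewer than $k$ nodes with probability less than $0.05$. In that event put $C=\emptyset$.

Otherwise, let $C$ be a selected cell of size at least $k$ if one exists. If none does, add selected cells until the size first reaches $k$. In both cases $C\in\mathcal C(k,\rho)$. Take $\epsilon_0=\epsilon$. Since $C$ is contained in the union of the selected cells,
$$\log(1+\chi^2)\le\sum_i\alpha_i^2(e^{\vartheta n_i}-1)\le\vartheta\Big(\frac{50k}W\Big)^2W\le\frac{2500\,\vartheta}t\le\frac14.$$
By (11), the risk is at least $1/2$.

*Tiling.* Select each cell independently with probability $\alpha=3k/(2N)$, and let $C$ be the union. Condition (4) gives $n_0\le N/100$ and $n_i\le k/400$ for $i\ge1$. Thus $\mathbb E|C|\in[1.485k,1.5k]$, $\operatorname{Var}|C|\le0.004k^2$ and $\mathbb E\operatorname{cut}(C)\le\rho/10$. It follows that $\mathbb P(C\notin\mathcal C(k,\rho))\le0.12$.

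Take $\epsilon_0=\epsilon+\alpha\Delta$. An uncovered node contributes a factor at most $1+\alpha^2\vartheta$ to (11). With $b\sim\text{Bernoulli}(\alpha)$, a cell of size $n$ contributes at most
$$\sum_{j=0}^n\binom nj\vartheta^j\big(\mathbb E(b-\alpha)^j\big)^2\le1+\alpha^2\vartheta^2n(n-1).$$
Here the term $j=1$ vanishes, $|\mathbb E(b-\alpha)^j|\le\alpha$ for $j\ge2$, and $n\vartheta\le1$. By (4), $\log(1+\chi^2)\le9\vartheta/(4t)$. Again the risk is at least $1/2$. ∎

### D. Proof of Theorems 3(b) and 4

Fix $P\in\mathcal M$. When $\bar p_{uv}=\max(p_u,p_v)$ is positive, put $j_{uv}=p_{uv}/\bar p_{uv}$. We have $d_{uv}\ge|p_u-p_v|$ and $j_{uv}\ge1-d_{uv}/\bar p_{uv}$.

Call $u$ and $v$ *close* if $j_{uv}\ge1-2^{-9}$. Close nodes satisfy
$$w_{vu}\ge1/4,\qquad B_{uv}\ge2^{-9}\bar p_{uv}\quad(u\ne v\text{ in the second bound}). \tag{12}$$
Indeed, $B_{uv}\ge\bar p_{uv}(j_{uv}-2q)+q^2/4$. This is at least $\bar p_{uv}/2$ if $q\le1/8$, and at least $2^{-8}-2^{-9}$ if $q>1/8$.

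Let $\ell=\lceil2^{12}r\rceil$. For $\mathcal M=\mathcal P$, put $\psi_{uv}=j_{uv}^\ell$. For $\mathcal M=\mathcal P^+$, let $\psi_{uv}$ be the indicator that $u$ and $v$ are close. In both cases
$$\psi_{uv}\le2j_{uv}^2,\qquad\text{and for }u\ne v,\quad \psi_{uv}\le2^{18}B_{uv}^2/\bar p_{uv}^2+N^{-2}. \tag{13}$$
The first bound is clear, and (12) gives the second for close pairs. For other pairs we need only consider $\mathcal M=\mathcal P$:

- If $q\le1/8$ and $j_{uv}\ge4q$, then $j_{uv}\le2B_{uv}/\bar p_{uv}$.
- If $q\le1/8$ and $j_{uv}<4q$, then $j_{uv}^\ell\le(k/N)^{\ell/4}\le N^{-2}$.
- If $q>1/8$, then $r\ge(\log N)/3$ and $j_{uv}^\ell\le e^{-\ell/512}\le N^{-2}$.

**Lemma 4 (Rounding).** Let $M\ge2$. Put $\kappa=\ell+2$ for $\mathcal M=\mathcal P$, and $\kappa=K\log M$ for $\mathcal M=\mathcal P^+$. There is a random family of disjoint cells in $\{v:p_v>0\}$ such that:

1. every node with $p_v>0$ that has at most $M$ close nodes is covered;
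2. within a cell the values $p_v$ differ by a factor at most two, and cells have size at most $2k$ for $\mathcal P$ and $4k$ for $\mathcal P^+$;
3. $\mathbb P(u\text{ lies in a cell that omits }v)\le\kappa d_{uv}/p_u$;
4. $\mathbb P(u,v\text{ share a cell})\le\psi_{uv}$.

*Proof for $\mathcal P$.* Write $P=\mathbb E\,\mathbf 1_C\mathbf 1_C^T$, and draw independent copies $C_1,C_2,\dots$. Label each $v$ with $p_v>0$ by the first $i$ such that $v\in C_i$. Two labels agree with probability $p_{uv}/(p_u+p_v-p_{uv})\le j_{uv}$. They differ with probability $d_{uv}/(p_u+p_v-p_{uv})\le d_{uv}/p_u$.

Make $\ell$ independent labelings of this kind. Add the label $\lfloor\log_2p_v+U\rfloor$, with a single $U$ uniform on $[0,1]$. It separates $u$ and $v$ with probability $\min(1,|\log_2(p_v/p_u)|)\le2d_{uv}/p_u$.

The cells are the classes on which all labels agree. Each lies inside a member of $\mathcal C(k,\rho)$. Property 3 is trivial when $p_v=0$, and all four properties follow.

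*Proof for $\mathcal P^+$.* Call the nodes in property 1 *centers*, and order them uniformly at random. Let $\eta=2^{-12}$, and draw $U$ uniformly from $[0,\eta]$. A center $z$ *reaches* $u$ if $d_{uz}\le Up_z$. Assign each node to the first center that reaches it, if there is one.

Every center reaches itself, so property 1 holds. Nodes $u,v$ assigned to $z$ satisfy $|p_u-p_z|\le\eta p_z$ and $d_{uv}\le2\eta p_z$, so they are close. Together with $\sum_up_{uv}\le2kp_v$, this gives properties 2 and 4.

For property 3 we may assume $d_{uv}<\eta p_u$, by taking $\kappa\ge1/\eta$. Any center $z$ that can reach $u$ or $v$ has $d_{uz}\le\eta(p_z+p_u)$, and so $p_z/p_u\in[0.99,1.01]$. Two such centers have $d_{zz'}\le5\eta p_z$ and are close. There are therefore at most $M$ of them. List them in increasing order of $\min(d_{uz},d_{vz})/p_z$.

The event in property 3 requires that the first center to reach either node reaches exactly one. For the $i$th center in the list, this confines $U$ to an interval of length at most $2d_{uv}/p_u$. That center must also precede the previous $i-1$ in the random order, which has probability $1/i$. Summing over $i$ gives the bound $2(1+\log M)d_{uv}/(\eta p_u)$. ∎

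**Lemma 5 (Small $\Phi_1$ gives a packing).** Suppose $t_0\ge1/(2k)$, $12t_0\le t\le\min(1,N/k^2)$ and $\Phi_1\le2^{-14}/t_0$. Take $M=16\log(64N)/t$. Then there is a $t_0$-packing for $(k,16\kappa\rho)$ if $\mathcal M=\mathcal P$, and for $(2k,32\kappa\rho)$ if $\mathcal M=\mathcal P^+$.

*Proof.* Call $v$ *typical* if $p_v\ge k/(8N)$ and $p_ve^{s_v}\le8\Phi_1/k$. Each condition excludes $p$-mass at most $k/8$, so typical nodes have mass at least $3k/4$. Since $\Phi_1\le k^2$, they satisfy $s_v\le\log(64N)$. By (12) they have at most $M$ close nodes, so Lemma 4 covers them.

Let $S(v)$ be the cell of a typical node $v$. By (13),
$$t\,\mathbb E|S(v)|\le2t\sum_u(w_{vu}+q)^2\le4s_v+4tq^2N\le4s_v+16.$$
Hence $t|S(v)|\le12s_v+48$ with probability at least $2/3$. Call a cell *good* if it contains a typical node for which this holds, and put $\alpha_S=\max_{v\in S}p_v$. Then
$$\mathbb E\sum_{S\text{ good}}\alpha_S|S|\ge\frac k2,\qquad\text{and}\qquad \alpha_S\le\frac{16e^4\Phi_1}k\,e^{-t|S|/12}\ \text{ for good }S.$$
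Properties 2 and 3 give $\mathbb E\sum_S\alpha_S\operatorname{cut}(S)\le4\kappa\rho$. Some outcome therefore satisfies
$$\sum_{S\text{ good}}\alpha_S\Big(|S|-\frac{k\operatorname{cut}(S)}{16\kappa\rho}\Big)\ge\frac k4.$$
Keep the good cells whose terms are positive. They have $\operatorname{cut}(S)\le16\kappa\rho|S|/k$, and
$$\sum_S|S|e^{-t_0|S|}\ge\frac{k^2}{64e^4\Phi_1}\ge t_0(2k)^2.$$
With the size bounds in property 2, this is (3). ∎

**Lemma 6 (Small $\Phi_2$ gives a tiling).** There is an absolute constant $K_1\ge1$, a power of two, with the following property. Suppose $L\ge1$ and $t\Phi_2\le L$. Put $t'=t/(K_1L)$ and $M=2/t$. If $t'k^2\ge100N$, there is a $t'$-tiling for $(k,24\kappa\rho)$.

*Proof.* Call $v$ *regular* if $p_v\ge q/4$ and it has at most $M$ close nodes. The average of $p_v$ is at least $q/2$, so a node with $p_v<q/4$ has $a_v^2\ge q^2/16$. Every other irregular node has $t\sum_uB_{uv}^2\ge cq^2$ by (12). Thus at most $K\Phi_2/q^2$ nodes are irregular.

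Apply Lemma 4 and keep the cells that contain a regular node. All their nodes have $p_v\ge q/8$. With $Q=\sum_S|S|(|S|-1)$, properties 3 and 4 and (13) give
$$\mathbb E\sum_S\operatorname{cut}(S)\le\frac{8\kappa\rho N}k,\qquad \mathbb EQ\le\frac{K\Phi_2}{tq^2}+1.$$
By Markov's inequality, some outcome is within three times both bounds.

Now discard the cells with $|S|>1/t$. Each satisfies $|S|\le2t|S|(|S|-1)$, so at most $2tQ$ more nodes become uncovered. The remaining cells satisfy
$$n_0+t\sum_S|S|(|S|-1)\le K\Big(\frac{\Phi_2}{q^2}+t\Big)\le\frac{K_1LN^2}{tk^2}=\frac{N^2}{t'k^2}.$$
Since $t'\le t$, this gives (4) at $t'$. ∎

*Completion of the proof.* For Theorem 3(b), put $\tau=t_*(k,Kr\rho)$. For Theorem 4, use the given $\tau$. Let $t_0$ be the power of two in $(\tau,2\tau]$. Let $L$ be a power of two of order $\delta^{-2}$, with a sufficiently large constant.

The values of $t$ chosen below lie between $Lt_0$ and $K\delta^{-4}\tau$. They therefore satisfy $tN\ge L$, and $t\le1$ by the hypothesis on $h$. Also, $\kappa\le Kr$ for $\mathcal P$ and $\kappa\le K\log(\tau^{-1}\log N)$ for $\mathcal P^+$. The cut budgets in Lemmas 5 and 6 are thus within those of the theorems.

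If $t_0k^2\le N/L$, take $t=Lt_0$. In this case $2k\le4N/L\le N/4$. Since $t_0>\tau$, the packing of Lemma 5 does not exist. Hence $\Phi_1>2^{-14}/t_0$ and $\Lambda_1\ge2^{-15}L$.

If $t_0k^2>N/L$, take $t=128K_1L^2t_0$. Then $t'=128Lt_0>\tau$ and $t'k^2>100N$. The tiling of Lemma 6 does not exist, so $\Lambda_2>\sqrt L$.

In either case, one of the two type-1 bounds is at most $\delta/2$. The combined test therefore uses some $t\le K\delta^{-4}\tau$. By Theorem 1 or 2, its type-2 error is at most $K_0t/h\le\delta/2$.

*Running time.* The polytope $\mathcal P^+$ has $O(N^3)$ constraints, and $\Phi_2$ is convex. Each function $p_ve^{s_v/2}$ is the perspective of the convex function $\mathbf z\mapsto\exp(t\|(\mathbf z-q\mathbf 1)_+\|^2/2)$. It is nonnegative, so its square is convex, and hence so is $\Phi_1$.

On $\mathcal P^+$, both objectives have gradients that are bounded and Lipschitz with constants $e^{O(N)}$. The ellipsoid method minimizes a convex function over a rational polytope to accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$ [20]. At a $\zeta$-minimizer, the derivative toward any feasible point is at least $-e^{O(N)}\sqrt\zeta$.

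We have $\Phi_1\ge1/N$, and the pair statistic is used only when $\Phi_2\ge1$. Taking $\zeta=e^{-KN}$ therefore gives (8) and (10) with right sides $\Phi_1/2$ and $\Phi_2/2$. If we halve $\Phi_1$ and $\Phi_2$ in the thresholds, Appendices A and B apply with a larger $K_0$. Lemmas 5 and 6 hold for every feasible $P$ and are unaffected. ∎

### E. Proof of Corollaries 2 and 3

*Corollary 2.* Put $z=tm$ and $\omega=Nm/k^2$.

Under the first hypothesis, all cells of a packing have more than $m$ nodes. Then (3) gives $ze^z\le\omega$, so $z\le\log(1+\omega)$. In a tiling, cells with at most $m$ nodes cover at most $N/2$ nodes, so larger cells cover at least $0.49N$. Then (4) gives $z\le1$ and $z^2\le5\omega$. In both cases $z\le K\log(1+\sqrt\omega)$. Since also $\phi(m)\ge1/k$, the upper bound follows.

Under the second hypothesis, suppose $\omega\ge10^{-4}$. The partition is then a $t$-packing for $t=\min\{1,\log(1+\omega)/(2m)\}$. If $\omega<10^{-4}$, it is a $t$-tiling for $t=\sqrt\omega/m$. ∎

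*Corollary 3.* Here $\rho\ge1$. Order the nodes cyclically by a depth-first traversal of a spanning tree. The traversal uses each tree edge twice, so $\sum_id_{v_iv_{i+1}}\le2\rho$ for every $P\in\mathcal P^+$.

Let $m=\lfloor2^{-12}k/\rho\rfloor\ge2^{-13}k/\rho$, and let $D_i$ be the total $d$-length of the $m$ steps after $v_i$. Since $\sum_iD_i\le2\rho m$, nodes with $D_i>2^{-9}p_{v_i}$ have $p$-mass at most $k/4$. Every other node of positive mass is close to its $m$ successors. By (12) and the Cauchy–Schwarz inequality,
$$\Phi_1\ge\frac{k^2}{2N}e^{tm/16},\qquad \Phi_2\ge2^{-19}\,\frac{tmk^2}N. \tag{14}$$

(a) With $z=tk/\rho$ and $\omega=N/(k\rho)$, (14) gives
$$\Lambda_1\ge\frac{e^{cz}}{2(1+\omega/z)},\qquad \Lambda_2\ge\frac{cz}{\sqrt\omega}.$$
Choose a power of two $t$ for which $z$ is a large multiple, depending on $\delta$, of $\log(1+\sqrt\omega)$. The hypothesis ensures $t\le1$, and $tN=z\rho N/k$ is large. If $\omega\ge1$, then $\Lambda_1$ is large. If $\omega<1$, then $\Lambda_2$ is large. The combined test uses this $t$ or a smaller one, and Theorems 1 and 2 give the claim.

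(b) Consider all $k\in\{N/4,N/8,\dots\}$ and $\rho\in\{1,2,4,\dots\}$ for which $t=2^{20}\rho\log N/k\le1$ and $\mathcal P^+\ne\emptyset$. For these $O(\log^2N)$ pairs, (14) gives $\Phi_1\ge N^7/2$. Reject if $\sum_vF_v\ge\Phi_1/4$ for some pair. By Appendix A, each pair has type-1 error at most $KN/\Phi_1+e^{-tN}$.

Under $H_1$, take a pair with $k\le|C|\le2k$ and $\rho/2<\operatorname{cut}(C)\le\rho$. The hypothesis gives $h\ge128t$. By Chernoff's bound,
$$\mathbb P(\widehat\Delta>\Delta)\le\mathbb P(\bar y'>2\mu)\le e^{-N\mu/6}\le1/N.$$
By (7), node $v$ is bad with probability at most $e^{-s_v}$. So, except with probability $1/N$, no node with $s_v\ge2\log N$ is bad. The other nodes contribute at most $2N^4\le\Phi_1/4$ to $\Sigma$. Since $\Sigma\ge\Phi_1/2$ for the computed $P$, we obtain $\sum_vF_v\ge\Phi_1/4$. ∎
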